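# Device Sampling beyond the Spectral Gap for Hybrid Local SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Uplinks to the server are the scarce resource in federated learning (FL). Hybrid local SGD (HL-SGD) saves them by letting each cluster of $n$ devices gossip and then collecting only $m$ of its models. Existing analyses draw these devices uniformly and pay the inverse square of the spectral gap. This paper asks how they should be drawn. On vertex-transitive clusters, the best unbiased rule replaces the spectral gap by the $m$-th Laplacian eigenvalue, and this index is sharp up to a factor $1\pm\delta$. On arbitrary clusters, if no device may upload with probability above $m/n$, we prove upper and lower bounds in terms of a semidefinite relaxation of the spectral profile at sets of size $\Theta(n/m)$, losing only universal constants. We also determine the leading term of the nonconvex convergence rate for every unbiased rule. For bounded-degree graphs and a fixed sampling ratio, the optimal leading term does not depend on the spectral gap. On rings, the variance caused by heterogeneity falls by a factor of up to order $m^4$.

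## 1 Introduction

HL-SGD (Guo et al., 2022) combines fast device-to-device (D2D) links with slow links to a server. In each round, devices take $\tau$ steps of gossip SGD inside their clusters. The server then averages $m$ models from each cluster and broadcasts the result. This works well when gossip brings a cluster close to consensus.

Large sparse clusters are far from consensus. On a ring of $n$ devices, the sampling error caused by heterogeneous data can keep growing for about $n^2$ gossip steps. Long before that, however, the models vary smoothly along the graph. Uniform sampling ignores this smoothness. This suggests a question:

*For a given D2D graph and $m$ uplinks, which joint distribution of sampled devices is best, and what property of the graph determines its error?*

The answer is, roughly, the time that gossip needs to escape from $n/m$ devices. The time to mix over the whole cluster plays no further role. The contributions are as follows.

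- We reduce the leading term of the rate of HL-SGD to two explicit functionals of the sampling rule, with matching upper and lower bounds (Theorem 1).
- On every graph, we characterize the optimal values of these functionals among rules that never load a device more often than uniform sampling does (Theorem 2). One rule serves all $\tau$ and uses no information about the data. The main step turns a semidefinite small-set expansion bound into a delocalized subspace that approximates every smooth vector.
- On vertex-transitive graphs, we show that the governing quantity is the Laplacian eigenvalue of index $(1\pm\delta)m$, and an explicit sampler attains the upper bound (Theorem 3).

## 2 Background and Related Work

Sampling after gossip is studied by Lin et al. (2021), Guo et al. (2022) and Rodio et al. (2025). The last work has the sharpest dependence on connectivity that we know, with a leading term proportional to the inverse squared spectral gap. All three sample uniformly. Gradient tracking removes heterogeneity terms at the cost of persistent device state (Wang & Chi, 2023; Chen et al., 2024). In star networks, sampling has been improved using information about the data (Fraboni et al., 2021). Milasheuski et al. (2026) select gossip neighbors with spectral heuristics. Vogels et al. (2022) explain why the spectral gap misdescribes noise averaging, and our noise term is in their spirit.

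Sampling after gossip is also a quadrature problem. The optimal randomized rates on the continuous cube are classical (Bakhvalov, 1959), and our exponents for tori agree with them. On graphs, Linderman & Steinerberger (2020) bound the error of a given weighted set. The closest idea is due to Steinerberger & Thomas (2022), who show that a probability measure on $m$ vertices of a regular graph can integrate the first $m$ eigenvectors exactly. Such a fixed measure is biased, so it would in general change the objective of HL-SGD. Neumayer et al. (2026) study positive quadrature at random nodes. We know of no earlier two-sided characterization of the optimal variance that holds graph by graph.

The spectral profile is due to Goel et al. (2006). Raghavendra et al. (2010) approximate it by semidefinite programming, and Lee et al. (2014) relate small sets to higher eigenvalues. Both lose logarithmic factors. For sampling, the relaxation itself is the right quantity and no logarithm appears.

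Several of our tools are borrowed. Algorithm 1 is a version of the sub-isotropic rounding of Bansal (2019), related to the cube method of Deville & Tillé (2004). Lemma 3 combines martingale rounding with a regularized form of $\ell_1$ Lewis weights (see Cohen & Peng, 2015). Discarding nonnegative cross terms is a familiar way to bound positive quadrature from below (Novak, 1999). The tensor lift in Lemma 1 and the localization identity in Appendix C.2 are standard.

## 3 System Model

**Notation.** We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm, and $J=\mathbf 1\mathbf 1^\top/n$. The symbols $O,\Omega,\Theta$ hide universal constants.

There are $K$ clusters of $n\ge2$ devices, and $N=Kn$. The goal is to minimize $f=\frac1N\sum_i f_i=\frac1K\sum_k\bar f_k$, where $\bar f_k$ is the average over cluster $k$. Let $\Delta\ge f(x^0)-\inf f$ and $p=m/n$.

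In round $r$, every device starts from $x^r$. Using stochastic gradients $g_j$ and the mixing matrix $W_k$ of its cluster, it performs

$$x_i^{r,s+1}=\sum_j (W_k)_{ij}\big(x_j^{r,s}-\eta g_j(x_j^{r,s})\big),\qquad s=0,\dots,\tau-1 .$$

**Definition 1.** A *design* for a cluster is a random probability vector $a\in\mathbb R^n$ with at most $m$ nonzero entries and $\mathbb E a=\mathbf 1/n$. It is *fair* if $\mathbb P(a_i>0)\le p$ for every $i$.

The server draws $a_k$ from the design of cluster $k$, independently of everything else. Devices with positive weight upload, and

$$x^{r+1}=\frac1K\sum_k\sum_{i\in\text{cluster }k}(a_k)_i\,x_i^{r,\tau}.$$

When discussing one cluster we drop the index $k$. Put $\mathcal L=I-W$, with eigenvalues $0=\gamma_1<\gamma_2\le\dots\le\gamma_n$, and $M_t=\sum_{j=1}^tW^j$. The *heterogeneity gain* and the *noise gain* of a design are

$$\mathcal H(a)=n\,\|M_\tau\operatorname{Cov}(a)M_\tau\|_2,\qquad \mathcal N(a)=\sum_{t=1}^\tau\mathbb E\|W^ta\|^2 .$$

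## 4 Spectral Device Sampling

Algorithm 1 sparsifies a weight vector. It preserves the expectation of the vector and its inner products with a subspace $U$, and it keeps the coordinates nearly uncorrelated.

---
**Algorithm 1** Balanced thinning

**Input:** subspace $U\ni\mathbf 1$, vector $z\ge0$, slack $\theta\in(0,1)$

1. **while** $\mathcal A=\{i:0<z_i<1\}$ satisfies $(1-\theta)|\mathcal A|>\dim U$ **do**
2. &emsp;Find nonzero $h_1,\dots,h_l\in U^\perp$, supported on $\mathcal A$, such that $\Gamma=\sum_jh_jh_j^\top$ satisfies $\theta\Gamma\preceq\operatorname{diag}(\Gamma)$
3. &emsp;Let $\alpha_j^\pm$ be the largest steps for which $z\pm\alpha_j^\pm h_j$ stays in $[0,1]$ on $\mathcal A$
4. &emsp;Draw $j$ with probability proportional to $1/(\alpha_j^+\alpha_j^-)$
5. &emsp;Move to $z+\alpha_j^+h_j$ with probability $\alpha_j^-/(\alpha_j^++\alpha_j^-)$, and otherwise to $z-\alpha_j^-h_j$
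6. **end while**
7. **return** $z$

---

The *spectral design* with parameter $\delta$ takes $U$ to be the span of the first $\lfloor(1-\delta)m\rfloor$ eigenvectors of $\mathcal L$. It runs Algorithm 1 with $z=(\delta p/2)\mathbf 1$ and $\theta=\delta/2$, and normalizes the output to sum to one.

**Runtime analysis.** A sample costs the server at most $n$ semidefinite programs. These involve only $W$, so samples can be prepared before training. The work of the devices is unchanged, and each cluster uses at most $m$ uplinks.

**Uniform sampling as a special case.** The original rule puts weight $1/m$ on a uniformly random $m$-subset. It is fair, and $\operatorname{Cov}(a)=\frac{n-m}{mn(n-1)}(I-J)$. Under Assumption 3 below,

$$\mathcal H_{\rm unif}=\frac{n-m}{m(n-1)}\Big(\sum_{t=1}^\tau(1-\gamma_2)^t\Big)^2, \tag{1}$$

which is $\Theta(\min\{\tau,1/\gamma_2\}^2/m)$ for $p\le1/8$.

## 5 Convergence Analysis

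We use the assumptions of Guo et al. (2022), with mixing matrices that are also symmetric and lazy, such as lazy Metropolis matrices.

**Assumption 1.** Each $f_i$ is $L$-smooth.

**Assumption 2.** Given the past, the stochastic gradients are unbiased, independent across devices, and have variance at most $\sigma^2$.

**Assumption 3.** Each $W_k$ is symmetric, stochastic and irreducible, with diagonal entries at least $1/2$.

**Assumption 4.** For every $k$ and $x$, $\frac1n\sum_{i\in\text{cluster }k}\|\nabla f_i(x)-\nabla\bar f_k(x)\|^2\le\epsilon_k^2$.

**Assumption 5.** For some $\alpha\ge1$ and every $x$, $\frac1K\sum_k\|\nabla\bar f_k(x)\|^2\le\alpha^2\|\nabla f(x)\|^2+\epsilon_g^2$.

### 5.1 Main Results

Let $T=\frac1n\sum_{t=1}^\tau\operatorname{tr}W^{2t}$ and $\bar\epsilon^2=\frac1K\sum_k\epsilon_k^2$. Define

$$V=\frac1{K^2}\sum_k\big(\mathcal N(a_k)\sigma^2+\mathcal H(a_k)\epsilon_k^2\big),\qquad B=\tau^2\epsilon_g^2+\frac1K\sum_k\big(\min\{\tau,1/\gamma_{2,k}\}^2\epsilon_k^2+T_k\sigma^2\big).$$

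**Theorem 1 (Arbitrary designs).** *Fix any designs.*

*(a) Under Assumptions 1–5, a suitable $\eta\le1/(8\alpha\tau L)$ gives*

$$\frac1R\sum_{r<R}\mathbb E\|\nabla f(x^r)\|^2=O\left(\frac1\tau\sqrt{\frac{L\Delta V}{R}}+\Big(\frac{L\Delta\sqrt B}{\tau R}\Big)^{2/3}+\frac{\alpha L\Delta}R\right).$$

*(b) For every $R\ge2$ and $0<\eta\le1/(2\tau L)$, some quadratic instance satisfying the assumptions makes the left side at least $\frac1{10}\min\{L\Delta,\frac1\tau\sqrt{L\Delta V/R}\}$.*

The design therefore enters only through $V$. To minimize $V$, define for $s\ge1$

$$\Lambda(s)=\min\big\{\langle\mathcal L,X\rangle:\ X\succeq0,\ X_{ij}\ge0,\ \operatorname{tr}X=1,\ \mathbf 1^\top X\mathbf 1\le s\big\},$$

$$D(s)=\min\{\tau,\ 1/\gamma_2,\ 1/\Lambda(s)\},$$

with $1/0=\infty$. If $\phi\ge0$ is a unit vector supported on at most $s$ devices, then $X=\phi\phi^\top$ is feasible. Thus $\Lambda(s)$ is a semidefinite relaxation of the slowest rate at which gossip escapes from $s$ devices.

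**Theorem 2 (Optimal fair design on every graph).** *Let $W$ satisfy Assumption 3.*

*(a) If $p\le1/8$, every fair design satisfies*

$$\mathcal H(a)\ge\frac{D(1/(8p))^2}{128\,m},\qquad \mathcal N(a)\ge\max\Big\{\frac\tau n,\frac Tm\Big\}.$$

*(b) There is a fair design, depending only on $W$ and $m$, such that for every $\tau$*

$$\mathcal H(a)=O\Big(\frac{D(900/p)^2}{m}\Big),\qquad\mathcal N(a)\le\frac\tau n+O\Big(\frac Tm\Big).$$

Up to universal constants, the optimal $V$ lies between the values at $s=1/(8p)$ and $s=900/p$ of

$$\frac{\sigma^2\tau}{N}+\frac1{K^2m}\sum_k\big(T_k\sigma^2+D_k(s)^2\epsilon_k^2\big).$$

The two values of $s$ correspond to a constant-factor change in the number of uplinks. For symmetric graphs, this factor can be brought arbitrarily close to one. Call $W$ *vertex-transitive* if the permutations preserving it act transitively on the devices.

**Theorem 3 (The $m$-th eigenvalue).** *Let $W$ satisfy Assumption 3 and let $\delta\in(0,1)$. Suppose $k_-=\lfloor(1-\delta)m\rfloor\ge1$ and $k_+=\lceil(1+\delta)m\rceil\le n$. The spectral design satisfies*

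$$\mathcal H(a)\le\frac4{\delta^2m}\min\Big\{\tau,\frac1{\gamma_{k_-+1}}\Big\}^2,\qquad\mathcal N(a)\le\frac\tau n+\frac{4T}{\delta^2m}.$$

*If $W$ is vertex-transitive, a fair design attains the same bounds, and every design, fair or not, satisfies*

$$\mathcal H(a)\ge\frac\delta{4m}\min\Big\{\tau,\Big\lfloor\frac{\delta}{16\gamma_{k_+}}\Big\rfloor\Big\}^2 .$$

**Corollary 1 (No dependence on the spectral gap).** *If all nonzero entries of the matrices $W_k$ are at least $\omega$, the designs of Theorem 2(b) give*

$$V=O\left(\frac1N\Big(\sigma^2\tau+\frac{\sigma^2\sqrt{\tau/\omega}}{p}+\frac{\bar\epsilon^2}{\omega^2p^5}\Big)\right).$$

*In particular, the leading term has the full-participation order $\sigma\sqrt{L\Delta/(N\tau R)}$ once $\tau\ge\max\{1/(\omega p^2),\ \bar\epsilon^2/(\sigma^2\omega^2p^5)\}$.*

**Comparison to the original analysis.** Theorem 2 of Guo et al. (2022) requires $\tau\ge1/\gamma_2$, and its leading term contains $\epsilon_g$. To recover the full-participation order, their Corollary 1 requires $1-\gamma_2\le\min\{m,\tau-1\}/(4N)$. Our Corollary 1 covers every connected graph of bounded degree with lazy Metropolis weights, and its threshold on $\tau$ does not involve $n$. The spectral gap remains only in the lower-order drift term $B$, which does not depend on the design.

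**Comparison to uniform sampling.** By (1) and Theorem 1(b), the inverse squared gap in Rodio et al. (2025) is necessary for uniform sampling within clusters. On rings with $p\le1/8$ and $\tau\le n^2$, its leading term is $\Omega(\bar\epsilon\sqrt{L\Delta/(pNR)})$, which does not decrease with $\tau$. No sharper analysis of the uniform rule can match Corollary 1.

## 6 Evaluation on Common Topologies

This section evaluates the bounds analytically. No experiments were run.

Table 1 follows from (1), from Theorem 3 with $\delta=1/2$, and from Theorem 2(a) with (4) below. It uses the standard spectra: $\gamma_j=\Theta((j/n)^2)$ on the ring and $\Theta(j/n)$ on the square torus for $j\ge2$, and eigenvalues $l/d$ of multiplicity $\binom dl$ on the $d$-cube.

Table 1: Order of $\mathcal H$ for $2\le m\le n/8$ and $\tau\ge1/\gamma_2$.

| Topology | Uniform sampling | Optimal design |
|---|---|---|
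| Ring | $n^4/m$ | $n^4/m^5$ |
| 2-D torus | $n^2/m$ | $n^2/m^3$ |
| Hypercube, $m=\sqrt n$ | $(\log n)^2/m$ | $1/m$ |

**Eigenvalues do not suffice in general.** Attach one device to a lazy clique by an edge of tiny weight $\omega$. Then $\gamma_3=\Theta(1)$, but $\Lambda(s)\le\omega$ for all $s$. Every fair design with $p\le1/8$ has $\mathcal H=\Omega(\min\{\tau,1/\omega\}^2/m)$.

**The unrelaxed profile gives the wrong answer.** On the $d$-cube with $8m\le d\le\tau$, the optimal gain is $\Theta(d^2/m)$. By the log-Sobolev inequality, vectors supported on $O(n/m)$ devices have Rayleigh quotient $\Omega((\log m)/d)$ for large $m$. Using these vectors in place of $\Lambda$ would underestimate the gain by a factor of order $\log^2m$.

**Weights are necessary.** Join two equal lazy cliques by an edge of vanishing weight, and let $m\ge5$ be odd. With $m$ equal weights, the total weights of the two sides differ by at least $1/m$, so $\mathcal H\ge(1-o(1))\tau^2/m^2$. Theorem 3 gives $O(1/m)$ for all $\tau$.

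## 7 Conclusion

With a well-chosen design, the cost of partial participation in HL-SGD is set by the expansion of the D2D graph at scale $n/m$. The lower bounds concern nonnegative weights drawn afresh in each round, and they do not cover methods with control variates. The constants in Theorem 2(b) are large, and on general graphs its fair design is only shown to exist. An efficient fair sampler and the case of directed graphs remain open.

## A Preliminaries

For a vector or matrix $G$ with rows $G_i$, let
$$\mathcal E(G)=\langle G,\mathcal LG\rangle=\sum_{i<j}W_{ij}\|G_i-G_j\|^2.$$
Assumption 3 gives $0\preceq W\preceq I$. Hence $\|M_\tau\|_2\le\tau$ and $\|\mathcal LM_\tau\|_2=\|W-W^{\tau+1}\|_2\le1$.

If $M,M'$ commute and $0\preceq M\preceq cM'$, then $M=M'S$ for some $S$ with $\|S\|_2\le c$. So for $C\succeq0$,

$$\|MCM\|_2\le c^2\|M'CM'\|_2. \tag{2}$$

If $\Pi$ is an orthogonal projection and $\operatorname{Cov}(a)\preceq\frac c{mn}(I-\Pi)$, the definitions give

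$$\mathcal H(a)\le\frac cm\|(I-\Pi)M_\tau\|_2^2,\qquad\mathcal N(a)\le\frac\tau n+\frac{cT}m. \tag{3}$$

The following three lemmas are proved in Appendix D.

**Lemma 1 (Lifting).** *Let $\psi\in\mathbb R^n$, let $F$ be a matrix with $n$ rows, and suppose the matrix $G$ with rows $G_i=\psi_iF_i$ is nonzero. Then $\Lambda(s)\le2\mathcal E(G)/\|G\|^2$ whenever $s\ge\|\psi\|^2\|F\|_2^2/\|G\|^2$.*

Taking $\psi=\mathbf 1$, and the first $k$ orthonormal eigenvectors as the columns of $F$, gives

$$\Lambda(n/k)\le2\gamma_k. \tag{4}$$

**Lemma 2 (Thinning, after Bansal).** *Algorithm 1 is well defined and stops within $n$ iterations. Its output $z'\ge0$ satisfies $\mathbb Ez'=z$, $z'-z\perp U$, $\operatorname{supp}z'\subseteq\operatorname{supp}z$, and*

$$|\operatorname{supp}z'|\le\frac{\dim U}{1-\theta}+\sum_iz_i,\qquad\operatorname{Cov}(z')\preceq\theta^{-1}\operatorname{diag}(z).$$

**Lemma 3 (Fair rounding).** *Suppose $\mathbf 1\in U$ and the projection $\Pi$ onto $U$ has $\Pi_{ii}\le q$ for all $i$. Then there is a random $z\ge0$ with $\mathbb Ez=q\mathbf 1$, $z-q\mathbf 1\perp U$, $\operatorname{Cov}(z)\preceq qI$, and $\mathbb P(z_i>0)\le71q$ for all $i$.*

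## B Convergence Analysis

Theorems 2 and 3 rest on two propositions, proved in Appendix C.

**Proposition 1.** *For every fair design, every $s\ge1$, and every integer $1\le t\le\tau$ with $t\Lambda(s)\le1$,*

$$\mathcal H(a)\ge\frac{t^2}m\Big((1-t\Lambda(s))^2-ps\Big).$$

**Proposition 2.** *If $\Lambda(s)>0$, there is a subspace $U\ni\mathbf 1$ whose projection $\Pi$ satisfies*

$$\max_i\Pi_{ii}\le\frac{12}s,\qquad\|(I-\Pi)\phi\|\le\frac{18}{\Lambda(s)}\|\mathcal L\phi\|\quad\text{for all }\phi\in\mathbb R^n .$$

### B.1 Proof of Theorem 1(a)

Condition on $x=x^r$. Put $h=\eta\tau$, $g=\|\nabla f(x)\|$ and $\mathbf W=\operatorname{diag}(W_1,\dots,W_K)$. Let $Z^s$, $G$, $E^s$ and $\Xi^s$ have as rows, respectively, $x_i^{r,s}-x$, $\nabla f_i(x)$, $\nabla f_i(x_i^{r,s})-\nabla f_i(x)$, and the gradient noise. Then $Z^s=Z^s_{\rm lin}+Z^s_{\rm rem}$, where

$$Z^s_{\rm lin}=-\eta\sum_{j<s}\mathbf W^{s-j}(G+\Xi^j),\qquad Z^s_{\rm rem}=-\eta\sum_{j<s}\mathbf W^{s-j}E^j .$$

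Write $\|Z\|_*^2=\mathbb E\|Z\|^2/N$ and $\zeta=\max_{s\le\tau}\|Z^s\|_*$. Smoothness gives $\|Z_{\rm rem}^s\|_*\le hL\zeta$. In $Z^s_{\rm lin}$, the contributions of the cluster means of $G$, the deviations from those means, and the noise are orthogonal. Hence $\|Z^s_{\rm lin}\|_*^2\le h^2\alpha^2g^2+\eta^2B$. Since $hL\le1/2$,

$$\zeta^2\le4(h^2\alpha^2g^2+\eta^2B).$$

The server step is $(Z^\tau)^\top b$, where $b=(a_1,\dots,a_K)/K$ is independent of $Z^\tau$. Its linear part has mean $-h\nabla f(x)$. Since $\operatorname{Cov}(a_k)\mathbf 1=0$, the cluster means do not contribute to the variance of this part, which is therefore at most $\eta^2V$. By Jensen's inequality and $\mathbb Eb=\mathbf 1/N$, the remaining part has second moment at most $\|Z^\tau_{\rm rem}\|_*^2\le(hL\zeta)^2$. The descent lemma gives

$$\mathbb Ef(x^{r+1})\le f(x)-hg^2+hL\zeta g+L\big(h^2g^2+\eta^2V+h^2L^2\zeta^2\big).$$

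Using $L\zeta g\le g^2/4+L^2\zeta^2$ and $hL\le1/(8\alpha)$, we get

$$\mathbb Ef(x^{r+1})\le f(x)-\tfrac h2g^2+L\eta^2V+8hL^2\eta^2B .$$

Summing over rounds bounds the average squared gradient by
$$\frac{2\Delta}{\eta\tau R}+\frac{2L\eta V}\tau+16L^2\eta^2B.$$
Choose $\eta=\min\{1/(8\alpha\tau L),\ (\Delta/(LVR))^{1/2},\ (\Delta/(L^2B\tau R))^{1/3}\}$. ∎

### B.2 Proof of Theorem 1(b)

Put $\theta=1-\eta L$, so that $\theta^\tau\ge1/2$. Put $\mu=\min\{L,1/(2\eta\tau R)\}$ and $M'=\sum_{t=1}^\tau\theta^{t-1}W^t$. On $\mathbb R^2$, take

$$f_i(u,v)=\tfrac\mu2u^2+\tfrac L2v^2+c_iv,\qquad x^0=(\sqrt{2\Delta/\mu},\,0),$$

with independent Gaussian noise of variance $\sigma^2$ in the second coordinate. In cluster $k$, let $c\perp\mathbf 1$ be a top eigenvector of $M'\operatorname{Cov}(a_k)M'$ with norm $\sqrt n\,\epsilon_k$. All assumptions hold.

The coordinate $u$ keeps at least half of its initial value for $R$ rounds. It therefore contributes at least $\mu\Delta/2$ to each squared gradient. If $\eta\tau LR\le1$, this is at least $L\Delta/4$ and we are done. Otherwise it equals $\Delta/(4\eta\tau R)$.

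The second coordinate satisfies $v^{r+1}=\theta^\tau v^r+\xi_r$ with independent centered $\xi_r$. From $\theta^\tau\ge1/2$, $M_\tau\preceq2M'$ and (2), we get $\operatorname{Var}\xi_r\ge\eta^2V/4$. Also $\theta^{2\tau j}\ge1/4$ for $0\le j\le1/(2\eta\tau L)$. So for $r\ge R/2>1/(2\eta\tau L)$,

$$L^2\,\mathbb E(v^r)^2\ge\frac{L^2\eta^2V}4\sum_{j<r}\theta^{2\tau j}\ge\frac{L\eta V}{32\tau}.$$

At least a third of the indices $r<R$ satisfy $r\ge R/2$. The average is therefore at least
$$\frac\Delta{4\eta\tau R}+\frac{L\eta V}{96\tau}\ge\frac1{10\tau}\sqrt{\frac{L\Delta V}R}.\qquad∎$$

### B.3 Proof of Theorem 2

(a) Let $s=1/(8p)$, so $1\le s<n$. Then $\Lambda(s)>0$, because zero energy forces $X=J$, which is infeasible. Testing $X=e_ie_i^\top$ gives $\Lambda(s)\le1/2$. Apply Proposition 1 with $t=\min\{\tau,\lfloor1/(2\Lambda(s))\rfloor\}\ge D(s)/4$. The bracket there is at least $1/8$, which proves the first bound.

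Fairness and Cauchy–Schwarz give

$$\mathbb Ea_i^2\ge(\mathbb Ea_i)^2/p=1/(mn). \tag{5}$$

Dropping the nonnegative off-diagonal terms of $a^\top W^{2t}a$ gives $\mathcal N(a)\ge T/m$. Since $W^ta$ is a probability vector, we also have $\mathcal N(a)\ge\tau/n$.

(b) Let $s=900/p$. If $\Lambda(s)=0$, use uniform sampling and apply (3) with $\Pi=J$.

Otherwise take $U$ from Proposition 2, and put $q=12/s=p/75$. Then $\dim U=\operatorname{tr}\Pi\le qn$. Draw $z$ by Lemma 3, thin it to $z'$ by Lemma 2 with $\theta=1/2$, and set $a=z'/(qn)$.

The vector $a$ is an unbiased probability vector. It has at most $3qn\le m$ nonzero entries, and $\mathbb P(a_i>0)\le71q\le p$. The law of total covariance gives $\operatorname{Cov}(z')\preceq3qI$. Since $z'-q\mathbf 1\perp U$, it follows that $\operatorname{Cov}(a)\preceq\frac{225}{mn}(I-\Pi)$.

Finally, Proposition 2 and $\mathbf 1\in U$ give $\|(I-\Pi)M_\tau\|_2\le\min\{\tau,1/\gamma_2,18/\Lambda(s)\}$. Apply (3). ∎

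### B.4 Proof of Theorem 3

By Lemma 2, the spectral design has support at most $\frac{1-\delta}{1-\delta/2}m+\frac\delta2m\le m$, and $\operatorname{Cov}(a)\preceq\frac4{\delta^2mn}(I-\Pi)$. The upper bounds follow from (3).

Let $W$ be vertex-transitive. Composing any design with a uniformly random automorphism makes it fair. This leaves $\mathcal N$ unchanged, and by convexity of the norm it does not increase $\mathcal H$. So it suffices to prove the lower bound for fair designs.

Take $s=n/k_+$ and $t=\min\{\tau,\lfloor\delta/(16\gamma_{k_+})\rfloor\}$. We may assume $t\ge1$. By (4), $t\Lambda(s)\le\delta/8$. Also $ps\le1/(1+\delta)\le1-\delta/2$. The bracket in Proposition 1 is therefore at least $\delta/4$. ∎

### B.5 Proof of Corollary 1

Let $\Pi^\lambda$ project onto the eigenvalues of $\mathcal L$ in $[0,\lambda]$. The path argument of Lyons & Oveis Gharan (2018) shows that

$$\Pi^\lambda_{ii}\le\max\{4/n,\ 4\sqrt{\lambda/\omega}\}. \tag{6}$$

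To see this, suppose $r^2=\Pi^\lambda_{ii}>4/n$. The unit vector $\phi=\Pi^\lambda e_i/r$ has $\phi_i=r$, and at most $4/r^2<n$ of its entries are at least $r/2$. A path of length at most $4/r^2$ therefore joins $i$ to an entry below $r/2$. Cauchy–Schwarz along this path gives $\lambda\ge\mathcal E(\phi)\ge\omega r^4/16$.

For $s\le n/8$, take $\lambda=\omega/(64s^2)$. By (6), all entries of $\Pi^\lambda$ are at most $1/(2s)$. Every feasible $X$ thus has $\langle\Pi^\lambda,X\rangle\le1/2$, so $\Lambda(s)\ge\lambda/2$.

For $s>n/8$, note that a unit vector orthogonal to $\mathbf 1$ changes by at least $1/\sqrt n$ along some path of length at most $n$. Hence $\gamma_2\ge\omega/n^2$. In both cases $D(s)\le128s^2/\omega$.

Moreover, (6) gives

$$(W^{2t})_{ii}\le\int_0^\infty2te^{-2t\lambda}\,\Pi_{ii}^\lambda\,d\lambda\le\frac4n+\frac3{\sqrt{t\omega}},$$

so $T\le4\tau/n+6\sqrt{\tau/\omega}$. Substitute both bounds into Theorem 2(b). ∎

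## C Proof of Main Propositions

### C.1 Proof of Proposition 1

Let $X=\Phi\Phi^\top$ attain $\Lambda=\Lambda(s)$, so that $\|\Phi\|=1$. Put $\Psi=M_t\Phi$. Since $W^j\succeq I-j\mathcal L$,

$$\|\Psi\|\ge\langle\Phi,M_t\Phi\rangle\ge t(1-t\Lambda).$$

The Gram matrix $\Psi\Psi^\top=M_tXM_t$ is entrywise nonnegative, and $\|\Psi^\top\mathbf 1\|^2=t^2\,\mathbf 1^\top X\mathbf 1\le t^2s$. Dropping off-diagonal terms and using (5), we obtain

$$\operatorname{tr}\big(\Psi^\top\operatorname{Cov}(a)\Psi\big)=\mathbb E\|\Psi^\top a\|^2-\frac{\|\Psi^\top\mathbf 1\|^2}{n^2}\ge\frac{t^2}{mn}\big((1-t\Lambda)^2-ps\big).$$

The left side is at most $\|M_t\operatorname{Cov}(a)M_t\|_2$, which is at most $\mathcal H(a)/n$ by (2). ∎

### C.2 Proof of Proposition 2

The low eigenvectors of $\mathcal L$ may be very large at a few devices. We lower the mass of such devices until the eigenvectors become flat. We then use $\Lambda(s)$ to show that little mass has been lost.

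**Step 1: choosing the masses.** Put $\lambda=\Lambda(s)/3$, and let $[\,\cdot\,]$ denote clipping to $[0,1]$. For $\mu\in[0,1]^n$, define

$$A=\mathcal L/\lambda+\operatorname{diag}(\mu),\qquad\kappa=\lambda_{\min}(A),\qquad\chi=[4\kappa-1].$$

When $\kappa>0$, choose a basis with $\phi_j^\top A\phi_l=\delta_{jl}$ and $\operatorname{diag}(\mu)\phi_j=\theta_jA\phi_j$. Then $\theta_j\in[0,1]$. With $g(\theta)=[6\theta-3]$, set

$$Y=\sum_jg(\theta_j)\phi_j\phi_j^\top=A^{-1/2}\,g\big(A^{-1/2}\operatorname{diag}(\mu)A^{-1/2}\big)\,A^{-1/2}.$$

The matrix $Y$ is continuous in $\mu$ where $\kappa>0$, and $0\preceq Y\preceq A^{-1}$. Interpret $\chi Y$ as zero when $\kappa\le1/4$. Then

$$\mu_i\mapsto\big[\mu_i+1-s\chi Y_{ii}/8\big]$$

is a continuous self-map of $[0,1]^n$. By Brouwer's theorem it has a fixed point, which we use from now on.

If $\chi=0$, the fixed-point equation gives $\mu=\mathbf 1$. Then $\kappa=1$ and $\chi=1$, a contradiction. Hence $\kappa>1/4$. With $q=8/(s\chi)\ge8/s$, the fixed-point equation gives

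$$Y_{ii}<q\ \Rightarrow\ \mu_i=1,\qquad Y_{ii}>q\ \Rightarrow\ \mu_i=0. \tag{7}$$

**Step 2: a maximum principle.** Let $F$ have columns $\sqrt{g(\theta_j)}\,\phi_j$ for $\theta_j>1/2$. Then $FF^\top=Y$ and $\|F\|_2^2\le4$. These columns satisfy $\mathcal L\phi_j=\nu_j\operatorname{diag}(\mu)\phi_j$ with $\nu_j=\lambda(1-\theta_j)/\theta_j\in[0,\lambda]$. Consequently

$$\langle F_i,(\mathcal LF)_i\rangle\le\lambda\mu_i\|F_i\|^2, \tag{8}$$

and $F_i=\sum_jW_{ij}F_j$ wherever $\mu_i=0$.

Suppose $\max_i\|F_i\|^2>q$. By (7), each maximizer has $\mu_i=0$, so all its neighbors are maximizers too. Connectivity then gives $\mu=0$ and $\kappa=0$, a contradiction. Together with (7), this shows

$$q(1-\mu_i)\le\|F_i\|^2\le q\quad\text{for all }i. \tag{9}$$

**Step 3: $\kappa\ge1/2$.** Suppose $\kappa<1/2$. Let $\psi$ be a unit vector with $\psi^\top A\psi=\kappa$, and put $G_i=\psi_iF_i$. By (9),
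$$\|G\|^2\ge q\Big(1-\sum_i\mu_i\psi_i^2\Big)\ge q(1-\kappa)\ge q/2.$$
Sum the identity

$$\|\psi_iF_i-\psi_jF_j\|^2=\langle\psi_i^2F_i-\psi_j^2F_j,\,F_i-F_j\rangle+(\psi_i-\psi_j)^2\langle F_i,F_j\rangle$$

over $i<j$ with weights $W_{ij}$. By (8) and (9),

$$\mathcal E(G)\le q\lambda\sum_i\mu_i\psi_i^2+q\,\mathcal E(\psi)=q\lambda\kappa\le q\lambda/2 .$$

Also $\|\psi\|^2\|F\|_2^2/\|G\|^2\le8/q\le s$. Lemma 1 now gives $\Lambda(s)\le2\lambda<\Lambda(s)$, a contradiction. Hence $\kappa\ge1/2$, $\chi=1$ and $q=8/s$.

**Step 4: the subspace.** Let $U=\operatorname{span}\{\phi_j:\theta_j\ge2/3\}$. It contains $\mathbf 1$, because $A\mathbf 1=\operatorname{diag}(\mu)\mathbf 1$. For $\phi=\sum_jc_j\phi_j\in U$, Cauchy–Schwarz gives

$$\phi(i)^2\le Y_{ii}\sum_jc_j^2\le\tfrac32q\sum_j\theta_jc_j^2=\tfrac32q\,\phi^\top\operatorname{diag}(\mu)\phi\le\tfrac{12}s\|\phi\|^2 .$$

Thus $\Pi_{ii}\le12/s$.

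For arbitrary $\phi=\sum_jc_j\phi_j$, let $\phi'$ be the part with $\theta_j<2/3$. Since $A\succeq I/2$,

$$\tfrac12\|\phi'\|^2\le\sum_{\theta_j<2/3}c_j^2\le3\sum_{\theta_j<2/3}(1-\theta_j)c_j^2=\frac3\lambda\langle\phi',\mathcal L\phi\rangle .$$

Since $\phi-\phi'\in U$, we conclude that $\|(I-\Pi)\phi\|\le\|\phi'\|\le6\|\mathcal L\phi\|/\lambda$. ∎

## D Supporting Lemmas

### D.1 Proof of Lemma 1

Treat rows as column vectors. Let $\Phi_i=G_iG_i^\top/\|G_i\|$, with $\Phi_i=0$ if $G_i=0$. Then $\|\Phi_i\|=\|G_i\|$ and $\langle\Phi_i,\Phi_j\rangle\ge0$. If $G_i,G_j$ have norms $r,r'$ and cosine $c$, then

$$2\|G_i-G_j\|^2-\|\Phi_i-\Phi_j\|^2=(r-r')^2+2rr'(1-c)^2\ge0 .$$

For every matrix $S$ with $\|S\|=1$,

$$\Big\langle S,\sum_i\Phi_i\Big\rangle\le\sum_i|\psi_i|\,\|SF_i\|\le\|\psi\|\,\|F\|_2 .$$

Hence $X_{ij}=\langle\Phi_i,\Phi_j\rangle/\|G\|^2$ is feasible for $\Lambda(s)$, with value at most $2\mathcal E(G)/\|G\|^2$. ∎

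### D.2 Proof of Lemma 2

The vectors of $U^\perp$ supported on $\mathcal A$ form a space of dimension greater than $\theta|\mathcal A|$. Suppose no $\Gamma\succeq0$ of trace one, with range in this space, satisfies line 2. By the minimax theorem, some $Q\succeq0$ on $\mathbb R^{\mathcal A}$ then makes $\theta Q-\operatorname{diag}(Q)$ positive definite on the space. After a small perturbation we may assume $Q\succ0$. Rescaled to have unit diagonal, $Q$ has more than $\theta|\mathcal A|$ eigenvalues above $1/\theta$. Its trace is $|\mathcal A|$, a contradiction.

Each step has conditional mean zero and conditional covariance proportional to $\Gamma$, and it removes an index from $\mathcal A$. Summing over steps gives $\operatorname{Cov}(z')\preceq\theta^{-1}\operatorname{diag}(\operatorname{Var}z_i')$. Coordinates that move stay in $[0,1]$, so $\operatorname{Var}z_i'\le z_i$.

At termination, at most $\dim U/(1-\theta)$ coordinates lie in $(0,1)$. The sum is preserved, so at most $\sum_iz_i$ coordinates are at least one. ∎

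### D.3 Proof of Lemma 3

**Duality.** Let $v_i$ be the rows of a matrix whose columns are an orthonormal basis of $U$. The set $\mathcal Z=\{z\ge0:\sum_i(z_i-q)v_i=0\}$ is compact, because $\mathbf 1\in U$. So the set of triples

$$\big(z-q\mathbf 1,\ (z-q\mathbf 1)(z-q\mathbf 1)^\top,\ \mathbf 1_S\big),\qquad z\in\mathcal Z,\quad S\supseteq\operatorname{supp}z,$$

is compact. We must show that its convex hull meets $\{0\}\times\{C\preceq qI\}\times\{\pi\le71q\mathbf 1\}$. By separation, it suffices to find, for any $\xi\in\mathbb R^n$, $Q\succeq0$, $c\ge0$ and $\varepsilon>0$, a point $z\in\mathcal Z$ with

$$F(z)+\sum_{i:z_i>0}c_i\le q\operatorname{tr}Q+71q\sum_ic_i+\varepsilon, \tag{10}$$

where $F(z)=\xi^\top(z-q\mathbf 1)+(z-q\mathbf 1)^\top Q(z-q\mathbf 1)$.

**Weights.** Let $\beta_i=4-2\Pi_{ii}/q\in[2,4]$. For $z\in\mathcal Z$ with support $S$, call $(z,w)$ *admissible* if $w_i\in[0,1]$ off $S$, and on $S$ we have $w_i>0$ and

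$$(w_i/z_i)^2=\beta_i+v_i^\top A^+v_i,\qquad A=\sum_{j\in S}y_jv_jv_j^\top,\quad y_j=z_j^2/w_j. \tag{11}$$

The pair $(q\mathbf 1,2q\mathbf 1)$ is admissible. Since $y_iv_i^\top A^+v_i\le1$, equation (11) implies $z_i\le w_i\le2z_i+1$ and $y_i\le z_i$.

The admissible set is closed. Indeed, along a convergent sequence, $y_j\to0$ off the limiting support. So the matrices satisfy $A_l\to A$ and $A_l\succeq(1-o(1))A$. The formula $v^\top A^+v=\sup_x(2v^\top x-x^\top Ax)$, valid on the range of $A$, then shows that (11) passes to the limit. The admissible set is therefore compact.

**Potential.** Let $\psi(w,u)=e^{13u}(1-e^{-w/u})$ for $u>0$, and $\psi(w,0)=\mathbb 1[w>0]$. The function

$$\Psi(z,w,u)=F(z)+2u\sum_iQ_{ii}z_i+\sum_ic_i\psi(w_i,u)+\varepsilon u$$

is lower semicontinuous. It thus has a minimizer over admissible $(z,w)$ and $u\in[0,1/13]$, and we may take $w=0$ off $S$. Since $26e<71$, the value at $(q\mathbf 1,2q\mathbf 1,1/13)$ is at most the right side of (10). So (10) follows if the minimizer has $u=0$.

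Suppose instead that $u>0$. Then $\partial_u\Psi\le0$. We derive a contradiction by perturbing $z$. All indices below range over $S$.

**Derivatives of the weights.** Put $r_i=w_i/z_i$, $\ell_i=\log r_i$ and $k_{ij}=v_i^\top A^+v_j$, so that $|k_{ij}|\le r_ir_j$. Define

$$P_{ij}=k_{ij}^2y_j/r_i^2,\qquad\tilde P=(2I-P)^{-1}P .$$

The matrix $P$ is nonnegative, has row sums $k_{ii}/r_i^2\le1$, satisfies $P_{ij}\le w_j$, and has $w_iP_{ij}$ symmetric. By its Neumann series, $(2I-P)^{-1}$ is nonnegative with row sums at most one. Hence $\tilde P$ is also nonnegative, has row sums at most one, satisfies $\tilde P_{ij}\le w_j$, and has $w_i\tilde P_{ij}$ symmetric. In particular, $\operatorname{diag}(w)^{1/2}\tilde P\operatorname{diag}(w)^{-1/2}$ is a symmetric contraction.

Take $h$ with $\sum_iz_ih_iv_i=0$, and let $z_i(t)=z_i(1+th_i)$. The Jacobian of (11) in $\ell$ is $\operatorname{diag}(r^2)(2I-P)$, which is invertible. The implicit function theorem gives a smooth admissible curve $(z(t),w(t))$. Differentiating (11) at $t=0$, with products and inequalities taken entrywise, yields

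$$\ell'=-\tilde Ph,$$

$$(2I-P)\ell''=-4\ell'^2-P\ell'^2+2P(h\ell')+2Z\le2P(h\ell')+2Z,$$

where

$$Z_i=r_i^{-2}\Big\|\sum_jy_jb_jk_{ij}(A^+)^{1/2}v_j\Big\|^2,\qquad b=(I+\tilde P)h .$$

**A random direction.** The matrix $(\sqrt{y_iy_j}\,k_{ij})$ is an orthogonal projection. Let $(\sqrt{w_i}\,h_i)_i$ be a standard Gaussian vector on its kernel. Then $\sum_iz_ih_iv_i=0$, and

$$\mathbb Eh_ih_j=\frac{\delta_{ij}}{w_i}-\frac{k_{ij}}{r_ir_j},\qquad\operatorname{Cov}(h)\preceq\operatorname{diag}(w)^{-1},\qquad\operatorname{Cov}(b)\preceq4\operatorname{diag}(w)^{-1}.$$

The properties of $P$ and $\tilde P$ now give

$$\mathbb E\ell_i'^2\le\sum_j\frac{\tilde P_{ij}^2}{w_j}\le1,\qquad\mathbb EZ_i\le4\sum_jP_{ij}\frac{y_jk_{jj}}{w_j}\le4,$$

$$\mathbb Eh_i\ell_i'=-\frac{\tilde P_{ii}}{w_i}+\sum_j\tilde P_{ij}\frac{k_{ij}}{r_ir_j}\in[-2,1].$$

Therefore $\mathbb E\ell_i''\le10$. Since $w'=w(h+\ell')$ and $w''=w(2h\ell'+\ell'^2+\ell'')$,

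$$\mathbb Ew_i''\le13w_i,\qquad\mathbb Ew_i'^2\ge w_i-5w_i^2 .$$

The function $\psi$ is increasing and concave in $w$. With $x=w_i/u$, and using $13x+5x^2\le13(e^x-1)$,

$$\mathbb E\frac{d^2}{dt^2}\psi(w_i(t),u)\le e^{13u-x}\Big(13x+5x^2-\frac xu\Big)\le\partial_u\psi(w_i,u).$$

Also
$$\mathbb E\frac{d^2}{dt^2}F(z(t))\le2\sum_iQ_{ii}\frac{z_i^2}{w_i}\le2\sum_iQ_{ii}z_i.$$
Adding these bounds gives $\mathbb E\frac{d^2}{dt^2}\Psi\le\partial_u\Psi-\varepsilon<0$. Some admissible curve through the minimizer thus has a negative second derivative, which is impossible. Hence $u=0$, and (10) holds. ∎
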